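\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\calD{\mathcal{D}}
\newcommand\eps{\varepsilon}
\newcommand\icu{\mu_{i\rightarrow}}
\newcommand\inner[1]{\langle #1 \rangle}

\title{A short proof of the compression bound for noise-stable deep nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep net that is stable to noise can be replaced by a random sketch with few parameters. Arora, Ge, Neyshabur and Zhang used this to bound the test error of the sketch. Their argument combines a Johnson--Lindenstrauss estimate for each layer, a probabilistic induction, and a bound on Rademacher complexity through Dudley's integral. This paper proves the same bound, for the same algorithm, using one martingale and a union bound over boxes of parameters. The only concentration result quoted is Hoeffding's inequality.

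The martingale also saves a factor of the depth in the number of parameters. This saving closes a gap in the covering step of the original proof.
\end{abstract}

\section{Introduction}

Why should a net with many more weights than training examples predict well on fresh data? Norm-based answers~\cite{bft,nbs} involve the product of the spectral norms of the layers, which is usually enormous. Arora, Ge, Neyshabur and Zhang~\cite{agnz} replaced this product by measurements of how the net responds to noise on its training set. They sketch each weight matrix by its inner products with a few random sign matrices. Their main result, Theorem~4.1 of~\cite{agnz}, bounds the test error of the sketched fully connected net.

Their proof has three stages. A Johnson--Lindenstrauss estimate controls one layer, one row of each Jacobian at a time. An induction then compresses the layers in turn, tracking the failure probability and the error at every higher layer. Finally, since the sketch has real coefficients, they rebalance the net, apply a perturbation lemma from~\cite{nbs}, cover a class of Lipschitz surrogate losses, and bound its Rademacher complexity by Dudley's integral.

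\medskip
\noindent{\bf Contributions.}
\begin{enumerate}
\item A union bound over {\em sets} of classifiers (Section~\ref{sec:compress}). It handles real coefficients directly, with no surrogate loss, Rademacher complexity or chaining.
\item An analysis of all layers at once (Lemma~\ref{lem:accurate}). A single moment bound replaces the estimates for individual layers, and what remains of the induction is a few deterministic lines.
\item A complete proof of the bound of~\cite{agnz} (Section~\ref{sec:full}), in which $\tilde O$ hides only logarithms of the sample size, width, depth and inverse failure probability. The original covering step does not establish this (Remark~\ref{rem:gap}).
\end{enumerate}

The argument rests on the observation that the linear part of the compression error is a martingale when the sign matrices are revealed from the bottom of the net upwards. The errors of the $d$ layers therefore add in squares, and $d$ times fewer coefficients suffice. We can then afford $\tilde O(d)$ bits for each coefficient. At that precision the crudest Lipschitz bound is enough.

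\medskip
\noindent{\bf Related work.}
The algorithm and the stability properties are from~\cite{agnz}. So are the splitting of the error into a Jacobian term and a remainder, and the way the cushions are multiplied together.

The closest later work is by Gr{\o}nlund, H{\o}gsgaard, Kamma and Larsen~\cite{ghkl}. They build a framework of data-dependent compression schemes and apply it to bound the error of the {\em original} net. They keep the accuracy of order $1/d$ per layer, add randomized rounding to the algorithm, and assume smoothness for the noise of this modified algorithm. Like them, we take a union bound over data-dependent sizes. Lyu, Wang and Zhou~\cite{lwz} give a PAC-Bayes analysis with Gaussian noise, assuming stability on a validation set. See~\cite{nk,san,wm} for uncompressed nets under other hypotheses. These results do not concern the unrounded sketch studied here. Variances of layerwise random compressions are also tracked, under norm constraints, by Daniely and Granot~\cite{dg} and Shamir~\cite{shamir}.

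Our two tools are known. Charging a set of classifiers for the mistakes of all its members is one-sided bracketing~\cite{vw}, and is close in spirit to the all-layer margin of Wei and Ma~\cite{wm}. For the martingale inequality see Rio~\cite{rio} and Ricard and Xu~\cite{rx}. Huang, Niles-Weed, Tropp and Ward~\cite{hntw} apply it to products of random matrices, the linear analogue of our setting. Both tools are proved below.

\medskip
\noindent{\bf Notation:}
The training set $S$ consists of $m\ge3$ independent examples $(x,y)$ from a distribution $\calD$. The margin of a classifier $f$ on $(x,y)$ is $f(x)[y]-\max_{y'\ne y}f(x)[y']$. We write $L_\gamma(f)$ for the probability under $\calD$ that the margin is at most $\gamma$, and $\hat L_\gamma(f)$ for the corresponding fraction of $S$.

Let $\phi$ be the ReLU. A net with weights $A^i\in\R^{h_i\times h_{i-1}}$ computes $x^0=x$, $x^i=A^i\phi(x^{i-1})$ and $f_A(x)=x^d$. Put $h=\max_{0\le i\le d}h_i$. For $i\le j$, let $M^{i,j}$ be the map this net computes from layer $i$ to layer $j$. Let $J^{i,j}$ be its Jacobian at $x^i$, with the convention $\phi'(0)=0$. Thus $J^{i,j}x^i=x^j$, and $M^{j,j}$ and $J^{j,j}$ are the identity. Vector norms are Euclidean unless marked, and $\|X\|_{L_p}=(\E\|X\|^p)^{1/p}$.

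\section{Generalization for Sets of Classifiers}
\label{sec:compress}

A union bound cannot range over all real parameter vectors, but it can range over finitely many boxes of them. We only need to say what the loss of a box is.

\begin{definition}[loss of a set]
A set $B$ of classifiers {\em errs} on $(x,y)$ if some member of $B$ has margin at most $0$ there. Let $L(B)$ be the probability of this event under $\calD$, and $\hat L(B)$ its frequency in $S$.
\end{definition}

For the sets used below the event is closed, and hence measurable.

\begin{theorem}\label{thm:sets}
Fix, independently of $S$, finitely many sets $B$ of classifiers and weights $w_B>0$ with sum at most $1$. With probability at least $1-\delta$, for every $B$ and every $g\in B$,
\[
L_0(g)\le \hat L(B)+\sqrt{\frac{\ln(1/w_B)+\ln(1/\delta)}{2m}}.
\]
\end{theorem}

\begin{proof}
We have $L_0(g)\le L(B)$. Since $\hat L(B)$ is an average of $m$ independent indicators with mean $L(B)$, Hoeffding's inequality~\cite{hoeffding} gives $\Pr[L(B)>\hat L(B)+\tau]\le e^{-2m\tau^2}$. Choose $\tau$ to make this $w_B\delta$, and sum over $B$.
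\end{proof}

\section{Noise Stability Properties}
\label{sec:stability}

We recall the four quantities of~\cite{agnz}. The first three say that the signal does not shrink too much on its way through the net.

\begin{definition}[layer cushion]
$\mu_i$ is the largest constant for which $\mu_i\|A^i\|_F\|\phi(x^{i-1})\|\le\|x^i\|$ throughout $S$.
\end{definition}

\begin{definition}[minimal interlayer cushion]
$\icu$ is the largest constant for which $\icu\|J^{i,j}\|_F\|x^i\|\le\|x^j\|$ throughout $S$, for all $j\ge i$.
\end{definition}

\begin{definition}[activation contraction]
$c\ge1$ is the least constant for which $\|x^i\|\le c\|\phi(x^i)\|$ throughout $S$, for all $1\le i<d$.
\end{definition}

As is implicit in~\cite{agnz}, we take the cushions to be positive, $c$ to be finite, and the vectors $x^i$ to be nonzero on $S$. Note that $\mu_i,\icu\le1$.

The fourth quantity says that the net acts almost linearly on the noise caused by compression. For $0\le l\le j$, let $x^j_l$ be the vector at layer $j$ when $A^1,\dots,A^l$ are replaced by their sketches from Algorithm~\ref{alg:project}. In particular $x^j_0=x^j$.

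\begin{definition}[interlayer smoothness]\label{def:smooth}
We write $\rho_\delta\ge\rho$ if, with probability at least $1-\delta$ over the algorithm, for all $x\in S$, $1\le i<j\le d$ and $l\in\{i-1,i\}$,
\begin{equation}\label{eq:smooth}
\|M^{i,j}(x^i_l)-J^{i,j}x^i_l\|\le\frac{\|x^i_l-x^i\|\,\|x^j\|}{\rho\,\|x^i\|}.
\end{equation}
\end{definition}

The definition in~\cite{agnz} also allows other sets of lower layers to be replaced. We assume only the two cases that their proof uses, which are also the cases singled out in~\cite{ghkl}.

\section{The Bound for Fully Connected Networks}
\label{sec:full}

We now state the theorem and reduce it to two lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $f_A$ be a fully connected net with $\rho_\delta\ge3d$, and let $\gamma>0$ and $0<\delta'\le1$. Algorithm~\ref{alg:project} produces weights $\tilde A$ such that, with probability at least $1-\delta-\delta'$ over $S$ and the algorithm,
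\[
L_0(f_{\tilde A})\le\hat L_\gamma(f_A)+\tilde O\left(\sqrt{\frac{c^2d^2\max_{x\in S}\|f_A(x)\|^2\sum_{i=1}^d\frac1{\mu_i^2\icu^2}}{\gamma^2m}}\right).
\]
Here $\tilde O$ hides a fixed polynomial in $\ln(mhd/\delta')$.
\end{theorem}

The net and the margin may depend on $S$ in any way. What we bound by $\delta+\delta'$ is the probability that the hypothesis holds and the conclusion fails. The term $\delta$ is just the exceptional event allowed by Definition~\ref{def:smooth} (see Remark~\ref{rem:prob}).

\begin{algorithm}[ht]
\caption{Matrix-Project~\cite{agnz}, applied to every layer}
\label{alg:project}
\begin{algorithmic}
\REQUIRE Weights $A^1,\dots,A^d$ and sizes $k_1,\dots,k_d$.
\STATE The helper string consists of matrices $G^i_t\in\{\pm1\}^{h_i\times h_{i-1}}$, $t=1,2,\dots$, whose entries are uniform, mutually independent, and independent of $S$ and $A$.
\FOR{$i=1$ to $d$}
\STATE Output $\tilde A^i=\frac1{k_i}\sum_{t=1}^{k_i}\inner{A^i,G^i_t}\,G^i_t$.
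\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $R=\max_{x\in S}\|f_A(x)\|$ and $\eps=\gamma/(4R)$. We may assume $\eps\le1$, since otherwise $\hat L_\gamma(f_A)=1$. With $p=\ln(8md^2/\delta')\ge2$, choose
\begin{equation}\label{eq:sizes}
K\ge K_0=\frac{72^2p^3c^2d}{\eps^2},\qquad
k_i=\left\lceil\frac{K}{\mu_i^2\icu^2}\right\rceil,\qquad
q=\sum_{i=1}^dk_i .
\end{equation}
The sketch has $q$ real coefficients. Call it {\em accurate} if $\|f_{\tilde A}(x)-f_A(x)\|\le\eps\|f_A(x)\|$ for all $x\in S$.

\begin{lemma}\label{lem:accurate}
Fix $S$ and $A$ with $\rho_\delta\ge3d$. The sketch is accurate with probability at least $1-\delta-\delta'/2$ over the helper string.
\end{lemma}

\begin{lemma}\label{lem:generalize}
Fix the helper string. With probability at least $1-\delta'/2$ over $S$, if the sketch is accurate then
\[
L_0(f_{\tilde A})\le\hat L_\gamma(f_A)+\sqrt{\frac{qd\ln(hm)+\ln(2/\delta')}{m}} .
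\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine the lemmas with $K=K_0$. Then $\ln(2/\delta')\le q$ and
\[
qd\le 2dK_0\sum_{i=1}^d\frac1{\mu_i^2\icu^2}
=O\left(\frac{p^3c^2d^2R^2}{\gamma^2}\sum_{i=1}^d\frac1{\mu_i^2\icu^2}\right).\qedhere
\]
\end{proof}

The following remarks compare this with the original statement and proof. They are not used in the argument.

\begin{remark}[failure probability]\label{rem:prob}
The statement in~\cite{agnz} has probability $1-\delta$, because its proof uses~\eqref{eq:smooth} without charging for the event that~\eqref{eq:smooth} fails. Under that convention Theorem~\ref{thm:main} with $\delta'=\delta$ is their statement. One can also charge for this event and still get $1-\delta$, for $0<\delta<1$. Take $\delta'=\delta(1-\delta)/4$, run the algorithm twice, and keep an accurate sketch if there is one. By the lemmas, this fails with probability at most $(\delta+\delta')^2+\delta'\le\delta$.
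\end{remark}

\begin{remark}[the original covering step]\label{rem:gap}
The proof in~\cite{agnz} gives each coefficient only logarithmically many bits. It does so by bounding a quantity containing $\prod_i\mu_i^{-1}$ by $\sqrt q$. This fails in general. With identity layers and positive inputs, $\mu_i=\icu=h^{-1/2}$, so the product is $h^{d/2}$, while $q$ is polynomial in $h$ and $d$. Retaining the product costs another factor $\tilde O(d)$ under the square root. Lemma~\ref{lem:generalize} pays this factor too. It is recovered because $K_0$ is linear in $d$, up to logarithms, where the choice in~\cite{agnz} is quadratic.
\end{remark}

\begin{remark}[sizes]
Neither the theorem nor the definition of $\rho_\delta$ in~\cite{agnz} specifies the sizes $k_i$, and smoothness is assumed there before $\gamma$ is chosen. We need smoothness only at the sizes actually run. Both lemmas hold for every $K\ge K_0$. In particular, $K=dK_0$ gives the sizes used in the original proof, up to constants and logarithms, and the lemmas then give the bound with the extra factor described in Remark~\ref{rem:gap}. We have not optimized the logarithms.
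\end{remark}

\paragraph{An improvement for finite precision:}
Suppose that, up to a positive scale for each layer, the weights are integers of magnitude at most $2^b$, with $b$ fixed in advance. The coefficients $\inner{A^i,G^i_t}$ are then integers of magnitude at most $2^bh^2$, and the scales do not affect predictions. Theorem~\ref{thm:sets} applies to single classifiers, with weights $m^{-d}(2^{b+1}h^2+1)^{-q}$. This replaces $d\ln(hm)$ in Lemma~\ref{lem:generalize} by $O(b+\ln(hm))$, and so replaces $d^2$ in Theorem~\ref{thm:main} by $bd$.

\section{Conclusions}

The noise-stability bound for fully connected nets follows from a martingale moment inequality and Hoeffding's inequality. Treating the layers together gives a smaller sketch, and the smaller sketch makes the counting elementary. The convolutional bound of~\cite{agnz} is a separate theorem about a different algorithm and is not treated here. It would be interesting to know whether the factor $d^2$ can be lowered to $d$ for arbitrary real weights, as it can for weights of bounded precision.

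\appendix
\section{Complete Proofs for Section~\ref{sec:full}}
\label{app:proofs}

\subsection{A moment inequality}

We include the usual proof of the following known fact~\cite{rio,rx,hntw}.

\begin{lemma}\label{lem:moment}
If $D_1,\dots,D_n$ are bounded martingale differences in a Euclidean space and $p\ge2$, then $\|\sum_tD_t\|_{L_p}^2\le(p-1)\sum_t\|D_t\|_{L_p}^2$.
\end{lemma}

\begin{proof}
By induction it suffices to show that $\|X+Y\|_{L_p}^2\le\|X\|_{L_p}^2+(p-1)\|Y\|_{L_p}^2$ when $\E[Y\mid X]=0$. Let $F(s)=\E\|X+sY\|^p$. The case $F(0)=0$ is trivial. Otherwise $F$ is positive, because it is convex and $F'(0)=p\,\E[\|X\|^{p-2}\inner{X,Y}]=0$. By H\"older's inequality,
\[
F''(s)\le p(p-1)\,\E\big[\|X+sY\|^{p-2}\|Y\|^2\big]\le p(p-1)F(s)^{1-2/p}\|Y\|_{L_p}^2 .
\]
Hence $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_{L_p}^2$. Integrate twice from $0$ to $1$.
\end{proof}

Let $G$ be a matrix of independent uniform signs, and let $A,J,v$ be fixed. Applying the lemma with exponent $2p$ to the sums $\sum_{a,b}G_{ab}A_{ab}$ and $\sum_{a,b}G_{ab}v_bJe_a$ gives
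\begin{equation}\label{eq:signs}
\|\inner{A,G}\|_{L_{2p}}\le\sqrt{2p}\,\|A\|_F,\qquad
\|JGv\|_{L_{2p}}\le\sqrt{2p}\,\|J\|_F\|v\| .
\end{equation}

\subsection{The sketch is accurate}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Fix $x\in S$ and $1\le l\le j\le d$. Let $v_i=\phi(x^{i-1}_{i-1})$ be the input to layer $i$ of the sketched net, so that $x^i_i-x^i_{i-1}=(\tilde A^i-A^i)v_i$. Write $r^{i,j}(u)=M^{i,j}(u)-J^{i,j}u$. Summing the identities $x^j_i-x^j_{i-1}=M^{i,j}(x^i_i)-M^{i,j}(x^i_{i-1})$ over $i\le l$ gives
\begin{equation}\label{eq:telescope}
x^j_l-x^j=\sum_{i=1}^lJ^{i,j}(\tilde A^i-A^i)v_i+\sum_{i=1}^l\big(r^{i,j}(x^i_i)-r^{i,j}(x^i_{i-1})\big).
\end{equation}

{\em The first sum.} Put $\bar v_i=v_i$ if $\|v_i\|\le2c\|\phi(x^{i-1})\|$, and $\bar v_i=0$ otherwise. Let $Z^j_l$ be the first sum in~\eqref{eq:telescope} with $\bar v_i$ in place of $v_i$. That is,
\[
Z^j_l=\sum_{i=1}^l\sum_{t=1}^{k_i}\frac{T_{i,t}-J^{i,j}A^i\bar v_i}{k_i},
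\qquad T_{i,t}=\inner{A^i,G^i_t}\,J^{i,j}G^i_t\bar v_i .
\]
Reveal the matrices $G^i_t$ in lexicographic order of $(i,t)$. The Jacobians are fixed, and $\bar v_i$ depends only on the layers below $i$. Since $\E[\inner{A^i,G^i_t}G^i_t]=A^i$, the conditional mean of $T_{i,t}$ given the past is $J^{i,j}A^i\bar v_i$. So the summands are martingale differences. Cauchy--Schwarz and~\eqref{eq:signs}, applied conditionally on the past, and then the two cushions, give
\[
\|T_{i,t}\|_{L_p}\le 2p\,\|J^{i,j}\|_F\|A^i\|_F\cdot2c\|\phi(x^{i-1})\|\le\frac{4pc\,\|x^j\|}{\mu_i\icu}.
\]
Subtracting the conditional mean at most doubles this norm. By Lemma~\ref{lem:moment} and~\eqref{eq:sizes},
\[
\|Z^j_l\|_{L_p}^2\le p\sum_{i=1}^l\frac{64p^2c^2\|x^j\|^2}{k_i\mu_i^2\icu^2}
\le\frac{64p^3c^2d}{K}\|x^j\|^2\le\Big(\frac\eps9\|x^j\|\Big)^2 .
\]
By Markov's inequality, $\|Z^j_l\|>\frac\eps3\|x^j\|$ has probability at most $3^{-p}\le\delta'/(2md^2)$. There are at most $md^2$ triples $(x,l,j)$. So with probability at least $1-\delta-\delta'/2$ we have $\|Z^j_l\|\le\frac\eps3\|x^j\|$ for all of them, and~\eqref{eq:smooth} holds with $\rho=3d$.

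{\em The second sum.} On this event we show by induction on $j$ that $\|x^j_l-x^j\|\le\eps\|x^j\|$ for all $l\le j$. This is trivial when $l=0$. Assume it for all layers below $j$. For $2\le i\le j$ we get
\[
\|v_i\|\le\|x^{i-1}_{i-1}\|\le2\|x^{i-1}\|\le2c\|\phi(x^{i-1})\|,
\]
and $v_1=\phi(x^0)$. Thus $\bar v_i=v_i$ for all $i\le j$, and the first sum in~\eqref{eq:telescope} equals $Z^j_l$. In the second sum $r^{j,j}=0$. Each of the other remainders has norm at most $\eps\|x^j\|/(3d)$, by~\eqref{eq:smooth} and the induction hypothesis, and there are at most $2d$ of them. The total is at most $\eps\|x^j\|$. The case $l=j=d$ is the lemma.
\end{proof}

\subsection{An accurate sketch generalizes}

\begin{proof}[Proof of Lemma~\ref{lem:generalize}]
We may assume that every $k_i\le m$, since otherwise the bound exceeds $1$. For each $(k_1,\dots,k_d)\in\{1,\dots,m\}^d$, with sum $q$, and each $\theta\in[-1,1]^q$, let $g_\theta$ be the net with layers
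\[
W^i(\theta)=\frac1{hk_i}\sum_{t=1}^{k_i}\theta_{i,t}G^i_t .
\]
Since $\|G^i_t\|_F\le h$, the linear map $W^i$ satisfies $\|W^i(\theta)\|_F\le\|\theta\|_\infty$. So every layer is $1$-Lipschitz and fixes $0$, and changing one layer at a time gives
\begin{equation}\label{eq:lip}
\|g_\theta(x)-g_{\theta'}(x)\|\le d\,\|\theta-\theta'\|_\infty\|\phi(x)\| .
\end{equation}
Let $N=(h^2m)^d$, and cut $[-1,1]^q$ into $N^q$ closed boxes of side $2/N$. Regard each box $B$ as a set of classifiers, with weight $w_B=m^{-d}N^{-q}$. This family does not depend on $S$, its weights sum to $1$, and $\ln(1/w_B)\le2qd\ln(hm)$. Apply Theorem~\ref{thm:sets} with failure probability $\delta'/2$.

Now let $\theta^*_{i,t}=\inner{A^i,G^i_t}/(h\|A^i\|_F)\in[-1,1]$, and let $B$ be a box containing $\theta^*$. By homogeneity of the ReLU,
\[
f_{\tilde A}=\Lambda g_{\theta^*},\qquad\text{where }\Lambda=h^{2d}\prod_{i=1}^d\|A^i\|_F>0 .
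\]
Hence $L_0(f_{\tilde A})=L_0(g_{\theta^*})$, and it remains to show that $\hat L(B)\le\hat L_\gamma(f_A)$.

By~\eqref{eq:sizes}, $m\ge k_i\ge(2d/\eps)(c/\mu_i)$. For $x\in S$, applying layer cushion and activation contraction at successive layers therefore gives
\[
\Lambda\|\phi(x)\|\le h^{2d}\,\|f_A(x)\|\prod_{i=1}^d\frac c{\mu_i}
\le h^{2d}R\Big(\frac{m\eps}{2d}\Big)^d\le\frac{N\eps R}{2d}.
\]
By~\eqref{eq:lip}, every $\theta\in B$ then satisfies $\|\Lambda g_\theta(x)-f_{\tilde A}(x)\|\le\eps R$. If the sketch is accurate, it follows that $\|\Lambda g_\theta(x)-f_A(x)\|\le2\eps R=\gamma/2$. So on each training example where $f_A$ has margin greater than $\gamma$, every member of $B$ has positive margin. This proves $\hat L(B)\le\hat L_\gamma(f_A)$.
\end{proof}

\end{document}
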